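# A Rice Theorem for Robust Program Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier is robust with respect to a class of maps if, whenever it verifies a program, it also verifies every program that has a simulation to it in the class. Kincaid and Zhu showed that several analyses are robust with respect to linear maps, and asked which other classes can be handled. We study classes that contain the linear maps and are closed under composition and tupling. Over the rationals, suppose that such a class contains one non-affine map that is piecewise continuous along lines, such as $|x|$, $x^2$ or $\lfloor x\rfloor$. Then no computable, sound and robust verifier can prove that a variable that starts at or below 0 and never increases stays below 1. If the class contains the threshold function, such verifiers can prove safety or termination only for programs with a constant bound on the length of their runs (from the initial states or, for safety, into the error states). Over the integers, a class of Presburger-definable maps permits the proof about the non-increasing variable exactly when, for some fixed modulus, all its maps are affine on every residue class.

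## 1 Introduction

A user who changes the representation of a program's data would like the analyzer to go on proving what it proved before. Kincaid and Zhu [12] call this property *robustness*. They fix a class of maps between state spaces and require the analysis to preserve every simulation in that class. They also give a recipe for constructing robust analyses from best abstractions in decidable models.

The instances of their recipe are robust with respect to *linear* simulations. At the other extreme, they observe that Rice's theorem rules out robustness with respect to semantic equivalence. Between these extremes lie most ordinary changes of variables: absolute values, products, quotients and case distinctions. Their paper ends by asking for which other classes of simulations the recipe can be followed.

We show that, for analyses that can reason about one non-increasing variable, there is almost no room above the linear maps. The obstruction does not depend on the recipe or on the language of loop summaries. It applies to every sound algorithm that always returns a verdict.

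A *simulation class* is a class of maps that contains the linear maps and is closed under composition and tupling. A map is *tame* if it is piecewise continuous along every line. Our test case is the program

$$\mathsf{Dec}:\qquad \text{initially } y\le 0,\qquad \text{each step has } y'\le y,\qquad \text{error if } y\ge 1 .$$

The linear recurrence analysis and the polyhedral iteration operator of [12] both verify $\mathsf{Dec}$. Our contributions are as follows.

- (Sections 4 and 5.2) We prove a Rice theorem for robust safety and termination verifiers over the rationals. If a simulation class contains the threshold function, then a correct program is accepted by some robust verifier exactly when it is *bounded*, meaning that its runs from the initial states (or, for safety, into the error states) have bounded length. The same holds for $|x|$ and convex loops, and for any continuous non-affine map and open convex loops.
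- (Section 5.3) We show that the affine maps form the largest simulation class of tame maps for which a robust verifier accepts $\mathsf{Dec}$.
- (Section 5.4) We examine two weaker requirements. Invariance under invertible transformations is already impossible once one of them is tame and non-affine, provided that the verifier recognizes non-increasing variables and ignores constant ones. If closure under composition is dropped, then the feasible affine-invariant spaces of continuous functions are exactly those consisting of polynomials of bounded degree.
- (Section 6) We classify the simulation classes of Presburger-definable maps over the integers. A robust verifier accepts $\mathsf{Dec}$ exactly when all maps in the class are affine on the residue classes of a single modulus. Thus $x \bmod 2$ may be added to the linear maps, but $\lfloor x/2\rfloor$ may not.

### 1.1 Related Work

**Robust analyses.** The closest work is [12], which builds on monotone analyses such as [19, 21]. Cyphert and Kincaid [7] compute best abstractions with respect to polynomial simulations of bounded degree. Their abstractions consist of equations. Theorem 3 shows that a degree bound is unavoidable once inequalities are included. Our positive results use the standard template method [5]. A simulation to $\mathsf{Dec}$ is a discrete-time barrier certificate in the sense of [16].

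**Undecidability in program analysis.** The existence of an adequate inductive invariant is undecidable for linear integer arithmetic [17], semilinear sets [8] and convex polyhedra [15]. Our problem differs in two ways. A robust verifier may accept more programs than robustness forces it to, so we need recursive inseparability. More importantly, an invariant can exclude unreachable states, whereas a simulation must account for every transition. Rice-style theorems for analyzers appear in [2, 6]. They do not classify changes of variables.

**Techniques.** Our stack machine adapts Hooper's recursive construction [10]; see [11] for a reversible version. Blondel et al. [4] used Hooper's theorem for piecewise affine systems. We also use the history stack of Bennett [3] and a stack encoding with gaps, as in [18]. Tolerance of halting computations to perturbation is studied in [1]. Lemma 4 is the universal approximation argument of Leshno et al. [13], adapted to rational coefficients.

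## 2 Overview

Consider the following program.

```
assume(-1 <= x <= 1);
while (*) x = -x;
assert(-2 < x < 2);
```

It has no affine simulation to $\mathsf{Dec}$, because an affine $p$ with $p(-x)\le p(x)$ for all $x$ is constant. However, both $y=|x|-1$ and $y=(x^2-1)/3$ are simulations. A verifier that accepts $\mathsf{Dec}$ and is robust with respect to either map must therefore accept this program. That single obligation is easy to meet. We show that no algorithm can meet all obligations of this kind.

To each counter machine $M$ we associate a loop $G_M$ that is unsafe if $M$ rejects. If $M$ accepts, we construct a simulation from $G_M$ to $\mathsf{Dec}$ in three steps.

1. We arrange that *all* runs of $G_M$ have bounded length, including runs from unreachable states, and that runs never merge. The state space then splits into finite paths, each of which can be laid along a run of the target. The resulting simulation is discontinuous.
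2. We widen the guards of $G_M$ by a parameter $r$. Each value of $r$ gives a simulation, and the discontinuities move with $r$. The average over $r$ is continuous. It is still a simulation if the target is convex.
3. We approximate this continuous simulation by composing affine maps with the given non-affine one.

A robust verifier would then separate accepting machines from rejecting ones, which is impossible. The first step uses nothing about the target except that it has long runs, and this yields the Rice theorem.

## 3 Background and Notation

### 3.1 Programs and Simulations

Until Section 6, states are vectors in $\mathbb Q^n$ and formulas belong to linear rational arithmetic. We identify a formula with the set that it defines, and write $\|\cdot\|$ for the maximum norm.

A **safety problem** is a triple $\langle \mathit{Init},\mathit{Step},\mathit{Bad}\rangle$, where $\mathit{Step}$ is a transition formula and the other two are state formulas. A **termination problem** is a pair $\langle \mathit{Init},\mathit{Step}\rangle$. We call both **programs** and treat the two kinds in parallel. A **run** is a sequence of states related by $\mathit{Step}$; it may start anywhere. Its length is its number of transitions.

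A safety problem is **correct** if no run leads from $\mathit{Init}$ to $\mathit{Bad}$. A termination problem is correct if no infinite run starts in $\mathit{Init}$. A program is **$k$-bounded** if no run of length $k$ starts in $\mathit{Init}$. A safety problem also counts as $k$-bounded if no run of length $k$ ends in $\mathit{Bad}$. A program is **bounded** if it is $k$-bounded for some $k$.

A **simulation** from $P$ to $H$ is a map between their state spaces that sends initial states to initial states, transitions to transitions, and bad states (if any) to bad states.

### 3.2 Robust Verifiers

A **simulation class** $\mathbf B$ is a class of maps $\mathbb Q^n\to\mathbb Q^m$, for varying $n$ and $m$, that contains all linear maps and is closed under composition and under tupling, $x\mapsto (f(x),g(x))$. Tupling allows some variables to be transformed while the others are kept.

**Definition 1.** A **verifier** is a decidable set of correct programs of one kind; it **accepts** its members. It is **$\mathbf B$-robust** if it accepts $P$ whenever it accepts some $H$ and there is a simulation from $P$ to $H$ in $\mathbf B$.

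**Example 3.1.** Let $(-)^\star$ be a computable, sound iteration operator that is robust over $\mathbf B$ in the sense of [12]. This means that a simulation in $\mathbf B$ from $F$ to $G$ is also a simulation from $F^\star$ to $G^\star$. Accept a safety problem when $\mathit{Init}(x)\wedge \mathit{Step}^\star(x,x')\wedge\mathit{Bad}(x')$ is unsatisfiable. Simulations in $\mathbf B$ carry solutions of this formula to solutions, so the verifier is $\mathbf B$-robust. A robust non-termination operator $(-)^\omega$ gives a termination verifier in the same way. ∎

A verifier for a richer language restricts to one for our programs, so our negative results apply to it as well.

Write $\mathbf B^+$ for the class of maps $x\mapsto f(x,1)$ with $f\in\mathbf B$. It is a simulation class that contains $\mathbf B$ and all affine maps. Write $P^+$ for the program $P$ with one more variable, constrained to equal 1 everywhere. If $P$ has a simulation to $H$ in $\mathbf B^+$, then $P^+$ has one in $\mathbf B$.

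### 3.3 Tame Maps

A set $D\subseteq\mathbb R$ is **locally finite** if it meets each bounded interval in a finite set. A function $\sigma:\mathbb Q\to\mathbb Q$ is **tame** if, for some locally finite $D$, it agrees on $\mathbb Q\setminus D$ with a continuous function $\mathbb R\setminus D\to\mathbb R$.

A **section** of $f:\mathbb Q^n\to\mathbb Q^m$ is a function $t\mapsto f_i(a+tv)$ with $a,v\in\mathbb Q^n$. A map is tame if all its sections are. A map is affine exactly when all its sections are affine, and the sections of a member of $\mathbf B$ belong to $\mathbf B^+$. We call a map **continuous** if it extends to a continuous map on $\mathbb R^n$.

A tame map is **essentially non-affine** if it has a section that does not agree with any affine function outside a locally finite set. Examples are all continuous non-affine maps, $\lfloor t\rfloor$, and the **threshold function** $\theta$, which is 1 for $t\ge0$ and 0 otherwise. The zero test $\delta$, which is 1 at 0 and 0 elsewhere, is tame and non-affine but is not essentially non-affine.

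### 3.4 Counter Machines

We use deterministic two-counter machines that start with both counters zero, in a non-halting state. Such a machine accepts, rejects, or runs forever. When discussing safety, we call a machine **positive** if it accepts and **negative** if it rejects. When discussing termination, we call it positive if it halts and negative otherwise.

In both cases, *no decidable set contains every positive machine and no negative one*. This is classical for Turing machines, and it transfers to counter machines by Minsky's simulation [14].

## 4 Hard Instances for Robust Verifiers

This section constructs the loops $G_M$. We first define a stack machine (Section 4.1), then encode it in arithmetic (Section 4.2), and finally construct the simulations (Section 4.3).

### 4.1 A Stack Machine Without Long Runs

Given $M$, we define a machine $S_M$ with five stacks $A_0,A_1,C_1,C_2,K$. Each stack holds an infinite word over a finite alphabet $\Gamma$, which consists of a token $\bullet$, a marker $\#$, and return labels. The **height** of a stack is the number of tokens above its topmost other letter, and may be infinite.

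The machine has two mutually recursive procedures. In the code below, $s\in\{0,1\}$ and $u=1-s$.

```
procedure Run_s
1   push # on A_u, C_1, C_2;  q := initial state of M
2   while top(A_s) = • do
3       pop A_s;  call Run_u;  push • on A_u
4       execute one instruction of M on q and the heights of C_1, C_2
5       if q accepts (rejects), stop the machine at location acc (rej)
6   while top(A_u) = • do
7       pop A_u;  call Run_u;  push • on A_s
8       for i = 1, 2: if top(C_i) = • then pop C_i
9   pop # from A_u, C_1, C_2;  return
```

The index $s$ and the state $q$ are kept in the finite control. A call pushes onto $K$ a label that records its line (3 or 7) and the current, non-halting, value of $q$. A return from $\mathsf{Run}_s$ pops such a label, restores $q$, and resumes $\mathsf{Run}_{1-s}$ just after the call on that line. The machine blocks if a required letter is not on top of its stack. A separate location $\mathsf{start}$ pushes $\#$ onto $K$ and enters $\mathsf{Run}_0$.

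The recursive calls restart $M$ from scratch so often that no long run can avoid a long, genuine computation of $M$.

**Lemma 1.**

1. From $\mathsf{start}$ with every stack equal to $\bullet^\omega$, the machine $S_M$ reaches $\mathsf{acc}$ if $M$ accepts, reaches $\mathsf{rej}$ if $M$ rejects, and otherwise runs forever.
2. If $M$ accepts, then no run from $\mathsf{start}$ reaches $\mathsf{rej}$, whatever the stacks contain.
3. If $M$ halts, there is a number $L$ such that every run of $S_M$, from any configuration, has length less than $L$.

The proof is in Appendix A.

We compile $S_M$ into finitely many locations, numbered by integers, and finitely many **rules**. A rule moves from one location to another while pushing or popping one specified letter on one stack. A test of the top letter is a pop followed by a push. If several rules leave a location, they pop distinct letters from the same stack. No rule enters $\mathsf{start}$, and none leaves $\mathsf{acc}$ or $\mathsf{rej}$.

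### 4.2 Encoding in Linear Arithmetic

Add a sixth stack, on which every rule pushes its own name. Number the letters and the rule names together as $0,\dots,k$, with $\bullet=0$. Define

$$\mathit{push}_a(t)\triangleq\frac{t+5a}{5k+2},\qquad \mathit{pop}_a\triangleq\mathit{push}_a^{-1}.$$

For every real $r\in[1,2]$, the intervals $I_a^r\triangleq \mathit{push}_a([-r,r])$ are pairwise disjoint and lie in $[-1,1]$.

A rule $\rho$ defines an affine bijection $T_\rho$ of $\mathbb Q^6$. It applies the rule's push or pop to the relevant coordinate, and applies $\mathit{push}_\rho$ to the sixth. Define a relation on $\mathbb Q^7$ by

$$(\ell,x)\to_r(\ell',x')\iff \|x\|\le r,\ \|x'\|\le r,\ \text{and } x'=T_\rho(x)\text{ for some rule }\rho\text{ from }\ell\text{ to }\ell'.$$

Clearly ${\to_1}\subseteq{\to_r}$.

**Definition 2.** The program $G_M$ has the single initial state $(\mathsf{start},0)$ and the transition relation $\to_1$. As a safety problem, its bad states are the $(\mathsf{rej},x)$ with $\|x\|\le1$.

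The program $G_M$ is computable from $M$. Its initial states, bad states and transitions all lie within the bounded set $X$ of states $(\ell,x)$ such that $\ell$ is a location and $\|x\|\le 1$.

**Lemma 2.** Let $r\in[1,2]$.

1. Each state has at most one successor and at most one predecessor under $\to_r$.
2. For each $\to_r$-run of positive length, some run of $S_M$ visits the same sequence of locations.
3. The run of $G_M$ from its initial state visits the same sequence of locations as the run in Lemma 1(1).

*Proof.* (1) A rule that pops $a$ from stack $i$ applies only if $x_i\in I_a^r$, so at most one rule applies to a state. A transition by $\rho$ ends with $x_6'\in I_\rho^r$. Its target therefore determines $\rho$, and hence its source.

(2) Decode a number $t$ as an infinite word $w(t)$. If $t\in I_a^r$ with $a\in\Gamma$, let $w(t)=a\,w(\mathit{pop}_a(t))$. Otherwise let $w(t)=\#^\omega$. Then $w(\mathit{push}_a(t))=a\,w(t)$ whenever $|t|\le r$. Decoding the first five coordinates thus turns each transition into a step of $S_M$.

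(3) Encode the word $a_1\cdots a_j\bullet^\omega$ as $\mathit{push}_{a_1}(\cdots\mathit{push}_{a_j}(0))$. This is well defined because $\mathit{push}_\bullet(0)=0$, and it lies in $[-1,1]$. The sixth coordinate also stays in $[-1,1]$. So every step of that run of $S_M$ is encoded by a $\to_1$-transition. If the run stops, it stops at a location that no rule leaves. ∎

**Lemma 3.** Suppose that, for every positive $M$, there is a simulation from $G_M$ to $H$ in $\mathbf B^+$. Then no $\mathbf B$-robust verifier accepts $H$.

*Proof.* Such a verifier would accept $G_M^+$ for every positive $M$. For negative $M$, the program $G_M^+$ is incorrect by Lemmas 1(1) and 2(3), and so is not accepted. This contradicts Section 3.4. ∎

### 4.3 Constructing the Simulations

Call a program **convex** if its transition relation is convex. Call it **open** if its initial set, its transition relation and its bad set (if any) are open.

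**Proposition 1.** Let $M$ be positive, and let $H$ be a program that is not bounded.

1. There is a simulation from $G_M$ to $H$ built from affine maps and $\theta$.
2. If $H$ is convex, there is a simulation $g$ built from affine maps and $|\cdot|$.
3. If $H$ is convex and open, there is $\varepsilon>0$ such that every rational-valued map within $\varepsilon$ of $g$ on $X$ is a simulation.

*Proof.* Take $L$ from Lemma 1(3). By Lemma 2, for each $r\in[1,2]$ the graph of $\to_r$ is a disjoint union of paths of length less than $L$. Isolated states count as paths of length 0. Let $p_r(z)$ and $n_r(z)$ be the numbers of transitions before and after $z$ on its path.

*A simulation for each $r$.* Since $H$ is not bounded, it has a run $s_0,s_1,\dots,s_L$ with $s_0$ initial. For termination, put $f_r(z)\triangleq s_{p_r(z)}$. For safety, $H$ also has a run $t_L,\dots,t_1,t_0$ with $t_0$ bad, and we put

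$$f_r(z)\triangleq\begin{cases}s_{p_r(z)}&\text{if the path of $z$ begins at location }\mathsf{start},\\ t_{n_r(z)}&\text{otherwise.}\end{cases}$$

Let $E$ be the finite set of transitions on the chosen runs of $H$. The map $f_r$ sends every $\to_r$-transition into $E$, and hence every $\to_1$-transition. It sends the initial state to $s_0$, because no rule enters $\mathsf{start}$. A bad state has no successor, and by Lemmas 1(2) and 2(2) its path does not begin at $\mathsf{start}$. So $f_r$ sends it to $t_0$. Thus every $f_r$ is a simulation from $G_M$ to $H$.

*Dependence on $z$ and $r$.* A **window** $w$ consists of a location $\ell_w$, a sequence of consecutive rules ending at $\ell_w$, and a sequence of consecutive rules starting at $\ell_w$. Both sequences have length at most $L$ and may be empty, so there are finitely many windows.

Given $z=(\ell,x)$, apply the first sequence backwards from $x$ and the second sequence forwards from $x$, using the bijections $T_\rho$. This produces vectors $x^{(j)}$, including $x$ itself, that are affine functions of $x$. Put

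$$\mu_w(z)\triangleq\max\Big(3\,|\ell-\ell_w|,\ \max_j\|x^{(j)}\|\Big).$$

For $z\in X$, we have $\mu_w(z)\le r$ exactly when $\ell=\ell_w$ and the $\to_r$-path of $z$ follows $w$ around $z$. Let $W_r(z)\triangleq\{w:\mu_w(z)\le r\}$. The longest window in this set describes the whole path of $z$, and so determines $f_r(z)$. Hence there is a function $c$ on sets of windows, independent of $r$ and $z$, such that

$$f_r(z)=c(W_r(z))\qquad\text{for all } z\in X \text{ and } r\in[1,2].$$

(1) For each set $W$ of windows, the condition $W_1(z)=W$ is a Boolean combination of linear inequalities. Its indicator function is therefore built from affine maps and $\theta$. The sum of these indicators with coefficients $c(W)$ agrees with $f_1$ on $X$, and so is a simulation.

(2) The set of $r\in[1,2]$ with $W_r(z)=W$ is an interval of length

$$\lambda_W(z)\triangleq\max\Big(0,\ \min\big(\{2\}\cup\{\mu_w(z):w\notin W\}\big)-\max\big(\{1\}\cup\{\mu_w(z):w\in W\}\big)\Big).$$

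Put $g(z)\triangleq\sum_W\lambda_W(z)\,c(W)$. Since $\max(a,b)=(a+b+|a-b|)/2$, the map $g$ is built from affine maps and $|\cdot|$. For $z\in X$ we have

$$g(z)=\int_1^2 f_r(z)\,dr .$$

So $g$ sends the initial state to $s_0$ and the bad states to $t_0$. If $z\to_1z'$, then $(g(z),g(z'))=\int_1^2(f_r(z),f_r(z'))\,dr$. The integrand takes values in $E$ and changes only at finitely many rational values of $r$. The integral is thus a rational convex combination of members of $E$, and so is a transition of $H$.

(3) Choose $\varepsilon$ so that the $\varepsilon$-balls around $s_0$, around $t_0$ and around the members of $E$ consist of initial states, bad states and transitions, respectively. Perturbing a convex combination $\sum_e\lambda_e e$ by $\eta$ gives $\sum_e\lambda_e(e+\eta)$. This is a transition whenever $\|\eta\|<\varepsilon$. ∎

## 5 The Limits of Robustness over the Rationals

This section derives the main results from Proposition 1. It remains to show that a non-affine map can approximate the simulation $g$.

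### 5.1 Approximation

Say that a set $U$ of functions $\mathbb Q^n\to\mathbb Q$ **approximates** $g:\mathbb R^n\to\mathbb R$ if, for every bounded $Y\subseteq\mathbb Q^n$ and every $\varepsilon>0$, some member of $U$ is within $\varepsilon$ of $g$ on $Y$.

**Lemma 4** (after [13]). Let $U$ be a $\mathbb Q$-vector space of functions $\mathbb Q\to\mathbb Q$ that is closed under the substitutions $t\mapsto at+b$ with $a,b\in\mathbb Q$. Let $k\ge1$. Suppose that $U$ contains a tame function that does not agree, outside a locally finite set, with any polynomial of degree less than $k$. Then $U$ approximates $t^k$.

The proof is in Appendix A.

**Lemma 5.** If $\mathbf B$ contains an essentially non-affine tame map, then $\mathbf B^+$ approximates every continuous function $\mathbb R^n\to\mathbb R$.

*Proof.* By Lemma 4, the unary members of $\mathbf B^+$ approximate $t^2$. Suppose that $f_1,f_2\in\mathbf B^+$ are close to continuous functions $g_1,g_2$ on a bounded set $Y$. Choose $q\in\mathbf B^+$ close to $t^2$ on an interval containing the values of $f_1\pm f_2$ on $Y$. Then $\big(q(f_1+f_2)-q(f_1-f_2)\big)/4$ belongs to $\mathbf B^+$ and is close to $g_1g_2$ on $Y$. Hence $\mathbf B^+$ approximates all polynomials, and the Weierstrass theorem completes the proof. ∎

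### 5.2 The Rice Theorem

**Theorem 1.** Let $\mathbf B$ be a simulation class, and let $H$ be a correct safety or termination problem. Suppose that one of the following holds:

- (a) $\mathbf B$ contains $\theta$ or $\lfloor\cdot\rfloor$;
- (b) $\mathbf B$ contains $|\cdot|$, and $H$ is convex;
- (c) $\mathbf B$ contains an essentially non-affine tame map, and $H$ is convex and open.

Then some $\mathbf B$-robust verifier accepts $H$ if and only if $H$ is bounded.

*Proof.* Suppose that $H$ is $k$-bounded, and consider the set of all correct $k$-bounded programs of the same kind. This set is decidable. Indeed, $k$-boundedness is expressed by a sentence of linear arithmetic, it implies termination, and it reduces safety to runs of length less than $k$. Simulations map runs to runs of the same length, so the set is a verifier that is robust with respect to all maps. It accepts $H$.

Now suppose that $H$ is not bounded, and let $M$ be positive. We find a simulation from $G_M$ to $H$ in $\mathbf B^+$, so that Lemma 3 applies.

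In case (a), use Proposition 1(1). If $\mathbf B$ contains only the floor function, note that only values on the bounded set $X$ matter, and that $\theta(t)=1+\lfloor\varepsilon t\rfloor$ on any bounded set for small $\varepsilon>0$. In case (b), use Proposition 1(2). In case (c), the map $g$ is continuous, so Lemma 5 approximates each of its coordinates, and Proposition 1(3) applies. ∎

**Example 5.1.** The program $\mathsf{Skip}\triangleq\langle y=0,\ y'=y,\ y=1\rangle$ is convex and not bounded. So a verifier that is robust with respect to a class containing $|\cdot|$ cannot prove that an empty loop leaves $y$ unchanged.

Similarly, $\langle\mathit{true},\ y>0\wedge y'<y-1\rangle$ is convex, open and not bounded. So no termination verifier that is complete for linear ranking functions is robust with respect to a class containing an essentially non-affine tame map. ∎

**Example 5.2.** Convexity cannot be dropped from (b). Given a safety problem, take the closure in $\mathbb R^n$ of the set of states that occur in $\mathit{Init}$, $\mathit{Step}$ or $\mathit{Bad}$. Collapse each of its finitely many connected components to a point, and accept if the resulting finite system is safe. This verifier is robust with respect to all continuous maps. It accepts $\langle y=0,\ y'=y\wedge (y=0\vee y=1),\ y=1\rangle$, which is not bounded. ∎

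### 5.3 Maximality of Affine Simulations

**Proposition 2.** If $\mathbf B$ contains a tame non-affine map and $M$ accepts, then there is a simulation from $G_M$ to $\mathsf{Dec}$ in $\mathbf B^+$.

*Proof.* The program $\mathsf{Dec}^\circ\triangleq\langle y<0,\ y'<y,\ y>1\rangle$ is convex, open and not bounded. Every simulation to $\mathsf{Dec}^\circ$ is also a simulation to $\mathsf{Dec}$. So if the given map is essentially non-affine, Proposition 1(3) and Lemma 5 give the result.

Otherwise, the map has a non-affine section that agrees with an affine function outside a locally finite set. Subtract that affine function, then translate and scale. We obtain $\tau\in\mathbf B^+$ with $\tau(0)=1$ that vanishes on a punctured neighbourhood of 0. On any bounded set, $\tau(\varepsilon t)=\delta(t)$ for small $\varepsilon>0$. The indicator of a point $a\in\mathbb Q^7$ is $\delta\big(\sum_i\delta(z_i-a_i)-7\big)$. Hence the indicator of any finite set agrees on $X$ with a member of $\mathbf B^+$.

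The set $R$ of reachable states of $G_M$ is finite, closed under successors, and disjoint from the bad states. So $1-\mathbf 1_R$ is a simulation to $\mathsf{Dec}$, and so is any map that agrees with it on $X$. ∎

For $d\ge1$, let $V_d$ be the set of safety problems for which some real polynomial $p$ of degree at most $d$ satisfies

$$p\le0\text{ on }\mathit{Init},\qquad p(x')\le p(x)\text{ on }\mathit{Step},\qquad p\ge1\text{ on }\mathit{Bad}.$$

These problems are correct. The rational solutions of a linear arithmetic formula are dense in its real solutions, so the three conditions may equivalently be read over $\mathbb R$. Membership in $V_d$ is then a sentence of real arithmetic, which is decidable [20]. Thus $V_d$ is a verifier.

**Theorem 2.** Let $\mathbf B$ be a simulation class.

1. If every map in $\mathbf B$ is affine, then some $\mathbf B$-robust verifier accepts $\mathsf{Dec}$.
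2. If $\mathbf B$ contains a tame non-affine map, then no $\mathbf B$-robust verifier accepts $\mathsf{Dec}$.

*Proof.* For (1), take $V_1$. For (2), combine Proposition 2 and Lemma 3. ∎

The proof of (2) uses robustness only for simulations out of the programs $G_M^+$. These are single loops with eight variables, a bounded state space, one initial state, and a deterministic, injective transition relation.

By Example 3.1, no computable sound iteration operator that is at least as precise as linear recurrence analysis is robust over a class as in (2). In particular, no choice of model makes the recipe of [12] produce one.

### 5.4 Weaker Forms of Robustness

Robustness includes monotonicity, which many practical analyzers lack. The obstruction remains if we ask only that isomorphic programs receive the same verdict.

**Corollary 1.** Let $\varphi$ be a tame non-affine bijection of $\mathbb Q^d$. Consider safety problems in a language that extends linear arithmetic and is closed under three operations:

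- (i) an invertible linear change of variables;
- (ii) passing from $P$ to $P^+$;
- (iii) replacing $d$ of the variables by their image under $\varphi$.

Let $V$ be a set of correct problems, membership in which is unchanged by these operations. Suppose that $V$ contains every problem for which projection onto some variable is a simulation to $\mathsf{Dec}$. Then $V$ is undecidable, even on problems in linear arithmetic.

*Proof.* Suppose that $M$ accepts. By Proposition 2, some simulation $p$ from $G_M$ to $\mathsf{Dec}$ is computed by a straight-line program whose operations are affine maps and $\varphi$.

Operations (i) and (ii) let us add a variable equal to any affine function of the existing ones. Adding $d$ such variables and applying (iii) to them adds a value of $\varphi$. So finitely many operations transform $G_M$ into a problem in which some variable always equals $p(z)$. That problem belongs to $V$, and hence so does $G_M$.

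If $M$ rejects, then $G_M$ is incorrect and does not belong to $V$. The claim follows from Section 3.4. ∎

Another option is to give up closure under composition, as the degree-bounded simulations of [7] do. For continuous functions, bounded degree is the only possibility.

**Theorem 3.** For each $n$, let $U_n$ be a $\mathbb Q$-vector space of continuous functions $\mathbb Q^n\to\mathbb Q$. Suppose that $U=\bigcup_nU_n$ is closed under precomposition with affine maps. The following are equivalent.

1. Some verifier accepts every safety problem that has a simulation to $\mathsf{Dec}$ in $U$.
2. For some $d$, every member of $U$ is a polynomial of degree at most $d$.

*Proof.* If (2) holds, we may assume $d\ge1$ and take $V_d$.

Suppose that (2) fails. If all sections of a function are polynomials of degree less than $k$, then interpolation in each variable shows that the function is a polynomial. Its total degree is less than $k$, as one sees along a line in a direction where its leading form is non-zero. Therefore, for every $k$, the space $U_1$ contains a continuous function that is not a polynomial of degree less than $k$.

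By Lemma 4, $U_1$ approximates every $t^k$. It also contains the constants. Powers of rational linear forms span all polynomials, so $U_7$ approximates every polynomial, and hence every continuous function. By Proposition 1(3) for $\mathsf{Dec}^\circ$, the program $G_M$ has a simulation to $\mathsf{Dec}$ in $U$ whenever $M$ accepts. A verifier as in (1) would therefore separate accepting machines from rejecting ones. ∎

## 6 The Limits of Robustness over the Integers

The arguments above rescale their inputs, which cannot be done over the integers. This section shows that the boundary there is different.

States are now vectors in $\mathbb Z^n$, and programs are written in Presburger arithmetic. A simulation class consists of maps $\mathbb Z^n\to\mathbb Z^{n'}$, contains the integer linear maps, and is closed under composition and tupling. Verifiers, $\mathbf B^+$ and $P^+$ are defined as before. A map **has period $m$** if it is affine, with rational coefficients, on each coset of $m\mathbb Z^n$.

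**Theorem 4.** Let $\mathbf B$ be a simulation class of Presburger-definable maps. Some $\mathbf B$-robust verifier for integer programs accepts $\mathsf{Dec}$ if and only if there is an $m\ge1$ such that every map in $\mathbf B$ has period $m$.

For example, the maps generated by $t\bmod m$ are sums of an integer linear map and an $m$-periodic map, so they all have period $m$. The class generated by $\lfloor t/2\rfloor$ contains every $\lfloor t/2^j\rfloor$, and these have no common period.

We need a second family of hard instances. An **invariant** of a safety problem is a set $R$ that contains the initial states, is closed under successors, and avoids the bad states. For such an $R$, every positive integer multiple of $1-\mathbf 1_R$ is a simulation to $\mathsf{Dec}$.

**Lemma 6.** From $M$ one can compute an integer safety problem $P_M$ with the following properties. If $M$ rejects, then $P_M$ is incorrect. If $M$ accepts, then for every sufficiently large $k$, the problem $P_M$ has an invariant that is a union of cosets of $k\mathbb Z^n$.

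*Proof.* The program $P_M$ keeps its location in a variable. It uses only integer affine assignments, nondeterministic assignments and choices, and equality tests. These commands also make sense over $\mathbb Z/k$, and reduction modulo $k$ maps transitions to transitions. Multiplication $z:=a\cdot b$ is implemented by

```
i := 0; z := 0; while (*) { i := i+1; z := z+b }; assume i = a
```

Over either ring, $z=ab$ whenever this code finishes. Over $\mathbb Z$, it can finish whenever $a\ge0$.

The program simulates $M$ with two further variables, initially $t=0$ and $F=1$. Before each instruction it executes $t:=t+1$ and $F:=t\cdot F$, so that $F=t!$. The zero branch of a test on a counter $c$ is guarded by $c=0$. The non-zero branch chooses $v$ nondeterministically, computes $c\cdot v$, and requires that $c\cdot v=F$. The bad states are those at the rejecting location.

A non-zero counter is at most $t$, and so divides $t!$. Hence $P_M$ can follow the computation of $M$, and it is incorrect if $M$ rejects.

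Suppose that $M$ accepts after $N$ instructions, and let $k$ exceed both $N!$ and the number of locations. We claim that every execution over $\mathbb Z/k$ follows the computation of $M$. Inductively, each counter holds the residue of its true value, which is less than $k$. So the zero branch is enabled only if the counter is truly zero. The non-zero branch can finish only if the counter is truly non-zero, because $t!\not\equiv0\pmod k$ for $t\le N$. The rejecting location is therefore unreachable over $\mathbb Z/k$. The preimage in $\mathbb Z^n$ of the reachable set is the required invariant. ∎

*Proof of Theorem 4.* Let $U_n$ be the complex span of the maps $\mathbb Z^n\to\mathbb Z$ in $\mathbf B^+$. We distinguish three cases.

*Case 1: some unary $\sigma\in\mathbf B^+$ has no period.* Then $\mathbf B$ has no common period. Since $\sigma$ is Presburger-definable, there is an $m$ such that $\sigma$ is affine on each residue class modulo $m$ near $+\infty$, and likewise near $-\infty$. So

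$$\tau(t)\triangleq\sigma(t+2m)-2\sigma(t+m)+\sigma(t)$$

has finite support. It is not identically zero, because $\sigma$ does not have period $m$. By translating and dilating the argument, we obtain $c\,\delta\in\mathbf B^+$ for some integer $c\neq0$. Then $c\,\delta\big(\sum_{i=1}^n c\,\delta(z_i-a_i)-nc\big)$ is $c$ times the indicator of the point $a$. Hence $|c|\,(1-\mathbf 1_R)\in\mathbf B^+$ for every finite set $R$.

Regard $M$ itself as an integer program whose bad states are the rejecting ones. It has a finite invariant if it accepts, and it is incorrect if it rejects. As in Lemma 3, no $\mathbf B$-robust verifier accepts $\mathsf{Dec}$.

In the remaining cases, every unary $\sigma\in\mathbf B^+$ has a period. It therefore has a unique finite expansion

$$\sigma(t)=\sum_\zeta(a_\zeta+b_\zeta t)\,\zeta^t$$

over roots of unity $\zeta$. It has period $m$ exactly when all $\zeta$ that occur satisfy $\zeta^m=1$. Let $\Omega$ be the set of all $\zeta$ that occur in some such $\sigma$.

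For each $\zeta\in\Omega$, the function $\zeta^t$ belongs to $U_1$. To see this, note that $U_1$ is closed under the shift operator $S$. Applying $(S-\xi)^2$ for every other root $\xi$ in the expansion leaves a non-zero function $(a+bt)\zeta^t$. If $b\neq0$, apply $S-\zeta$ as well.

*Case 2: $\Omega$ is infinite.* Again $\mathbf B$ has no common period. The set $\Omega$ contains roots $\zeta$ of arbitrarily large order $k$. For such a root, $U_n$ contains the functions $z\mapsto\zeta^{a\cdot z}$ for all $a\in\mathbb Z^n$. These are all the characters of $(\mathbb Z/k)^n$, so $U_n$ contains every $k$-periodic function.

Suppose that $M$ accepts. By Lemma 6, $P_M$ has an invariant $R$ with $1-\mathbf 1_R\in U_n$. Applying a $\mathbb Q$-linear projection $\mathbb C\to\mathbb Q$ to the coefficients expresses $1-\mathbf 1_R$ as a rational combination of members of $\mathbf B^+$. So a positive integer multiple of it belongs to $\mathbf B^+$, and this is a simulation from $P_M$ to $\mathsf{Dec}$. As in Lemma 3, no $\mathbf B$-robust verifier accepts $\mathsf{Dec}$.

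*Case 3: $\Omega$ is finite.* Let $m$ be the least common multiple of the orders of its members. Every unary member of $\mathbf B^+$ has period $m$. Let $f:\mathbb Z^n\to\mathbb Z$ belong to $\mathbf B$, and let $a\in\mathbb Z^n$. The function $v\mapsto f(a+mv)$ is affine along every integer line, and is therefore affine. So every map in $\mathbf B$ has period $m$, and every member of $U_n$ is affine on each coset of $m\mathbb Z^n$.

For $\zeta\in\Omega$, the function $\zeta^{f(z)}$ belongs to $U_n$, by closure under composition. It is bounded, so it is constant on each coset. Thus the order of $\zeta$ divides $f(z+mv)-f(z)$. This holds for every $\zeta\in\Omega$, so $m$ divides this difference too. Hence every map in $\mathbf B$ sends each coset affinely into a single coset.

Now accept a problem if some $p:\mathbb Z^n\to\mathbb Q$ of period $m$ satisfies $p\le0$ on $\mathit{Init}$, $p(x')\le p(x)$ on $\mathit{Step}$, and $p\ge1$ on $\mathit{Bad}$. The accepted problems are correct and include $\mathsf{Dec}$. By the previous paragraph, functions of period $m$ are closed under precomposition with $\mathbf B$, so acceptance is $\mathbf B$-robust.

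It remains to decide acceptance. Split the three formulas according to residues modulo $m$. Each part is effectively a finite union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_j$ [9]. A non-strict affine inequality holds on such a set exactly when it holds at $b$ and its homogeneous part holds at each $v_i$. The conditions on $p$ thus form a finite system of linear inequalities in its coefficients, whose feasibility is decidable. ∎

## 7 Conclusion

Linear simulations are close to the limit of what a computable analysis can respect. Among simulation classes of tame maps over the rationals, the affine maps form the largest class that is compatible with verifying $\mathsf{Dec}$. Among Presburger-definable classes over the integers, the only further freedom is a case split on residues for one fixed modulus.

Two questions remain open. First, we say nothing about classes in which every non-affine map fails to be tame. Second, an analysis that reasons only about equations need not verify $\mathsf{Dec}$. Example 5.1 covers such analyses when the class contains $|\cdot|$, but we do not know whether a verifier that accepts $\mathsf{Skip}$ can be robust with respect to all polynomial maps.

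## References

1. E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS, 2001.
2. P. Baldan, F. Ranzato and L. Zhang. A Rice's theorem for abstract semantics. ICALP, 2021.
3. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
4. V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theor. Comput. Sci.* 255, 2001.
5. M. Colón, S. Sankaranarayanan and H. Sipma. Linear invariant generation using non-linear constraint solving. CAV, 2003.
6. P. Cousot, R. Giacobazzi and F. Ranzato. Program analysis is harder than verification: a computability perspective. CAV, 2018.
7. J. Cyphert and Z. Kincaid. Solvable polynomial ideals: the ideal reflection for program analysis. POPL, 2024.
8. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell. On the Monniaux problem in abstract interpretation. *J. ACM* 72(2), 2025.
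9. S. Ginsburg and E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
10. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symb. Logic* 31, 1966.
11. J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. MFCS, 2008.
12. Z. Kincaid and S. Zhu. A categorical basis for robust program analysis. arXiv:2604.11029, 2026.
13. M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
16. S. Prajna and A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. HSCC, 2004.
17. S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.
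18. H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.
19. J. Silverman and Z. Kincaid. Loop summarization with rational vector addition systems. CAV, 2019.
20. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
21. S. Zhu and Z. Kincaid. Termination analysis without the tears. PLDI, 2021.

## A Proofs

### Proof of Lemma 1

Let $N\in\mathbb N\cup\{\infty\}$ be the number of instructions that $M$ executes. The **budget** of a call to $\mathsf{Run}_s$ is the height of $A_s$ on entry.

*Calls with small budget.* We claim that a call with finite budget $n<N$ returns, leaves the stacks as they were before the call, and takes a number of steps bounded in terms of $n$. The proof is by induction on $n$.

After line 1, the stacks $A_u,C_1,C_2$ have height 0. The first loop runs $n$ times, and its calls have budgets $0,\dots,n-1$. By the induction hypothesis, these calls have no net effect. So the loop moves $n$ tokens from $A_s$ to $A_u$ and executes the first $n$ instructions of $M$. The machine $M$ has not yet halted, and its counters are at most $n$.

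The second loop also runs $n$ times, and its calls have budgets $n-1,\dots,0$. It moves the tokens back and clears both counters. Line 9 then removes the markers. This proves the claim.

*Calls with large budget.* Consider a call with budget at least $N$, possibly infinite. For each finite $i\le N$, the $i$-th iteration of its first loop makes a call with budget $i-1$ and then executes the $i$-th instruction of $M$. So the call stops the machine with the verdict of $M$ if $N$ is finite, and runs forever otherwise.

This proves (1). It also proves (2), because if the procedure entered from $\mathsf{start}$ has budget less than $N$, then it blocks on the marker in $K$ when it tries to return.

*Arbitrary runs.* For (3), let $N$ be finite. By the above, there is a constant $T$ such that every call, followed from its entry, returns or stops the machine within $T$ steps. It returns only if its budget is less than $N$, and in that case it leaves the stacks unchanged.

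Runs from $\mathsf{start}$, $\mathsf{acc}$ or $\mathsf{rej}$ are already bounded. Any other run begins somewhere inside an activation $F_1$ of one of the procedures. If $F_1$ returns, the machine resumes an activation $F_2$ of the other procedure, and so on. We know nothing about how these activations began. However, every call that they make during the run is followed from its entry.

Within one $F_j$, successive calls on line 3 have strictly increasing budgets for as long as they return. Successive calls on line 7 have strictly decreasing budgets for as long as they return. A call that returns has budget less than $N$, so $F_j$ makes at most $2N+1$ calls. The number of steps spent in $F_j$ and its calls is therefore bounded independently of the run.

It remains to bound the number of activations. Suppose that $F_j$ and $F_{j+1}$ both return, and that $F_j$ is an activation of $\mathsf{Run}_s$. Let $b_j$ be the height of $A_s$ when $F_j$ returns. Likewise, let $b_{j+1}$ be the height of $A_{1-s}$ when $F_{j+1}$ returns. There are two cases.

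- *$F_{j+1}$ resumes on line 3.* It pushes a token on $A_s$, and so reaches its second loop with $A_s$ at some height $h\ge b_j+1$. The first call in that loop has budget $h-1$ and returns, so $b_j<N$. The loop moves $h$ tokens to $A_{1-s}$, so $b_{j+1}\ge b_j+1$.
- *$F_{j+1}$ resumes on line 7.* It pushes a token on $A_{1-s}$. If $b_j\ge1$, its next call has budget $b_j-1$ and returns, so $b_j\le N$. The loop moves $b_j$ further tokens to $A_{1-s}$, so again $b_{j+1}\ge b_j+1$.

In both cases $b_j\le N$ and $b_{j+1}>b_j$. Hence at most $N+2$ activations return, and the length of the run is bounded independently of its first configuration. ∎

### Proof of Lemma 4

Let $\sigma$ be the given function, extended continuously to $\mathbb R\setminus D$ for a locally finite set $D$. Call a function *low* on a set if it agrees there with a polynomial of degree less than $k$.

We first choose a compact interval $J$. If $\sigma$ is not low on some component of $\mathbb R\setminus D$, choose $J$ inside that component so that $\sigma$ is not low on $J$. Otherwise, two adjacent components carry different polynomials, and we take $J$ to be a small interval around their common endpoint. In either case, $\sigma$ is bounded on $J$, is uniformly continuous on each of the at most two components of $J\setminus D$, and is not low on $J\setminus D$.

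Let $\phi$ be a smooth non-negative function with integral 1 and support in $[-\eta,\eta]$. The convolution

$$\psi(t)\triangleq\int\sigma(t-v)\,\phi(v)\,dv$$

is smooth on $J_\eta\triangleq\{t:[t-\eta,t+\eta]\subseteq J\}$. The Riemann sums $\frac1n\sum_j\phi(j/n)\,\sigma(t-j/n)$ converge to $\psi$ uniformly on $J_\eta\cap\mathbb Q$. Indeed, at most two cells of the partition meet the discontinuity, and uniform continuity controls the other cells. Rounding the coefficients to rationals shows that members of $U$ come arbitrarily close to $\psi$ on $J_\eta\cap\mathbb Q$.

As $\eta\to0$, the functions $\psi$ converge to $\sigma$ at each interior point of $J\setminus D$. A pointwise limit of polynomials of degree less than $k$ is again such a polynomial. So for some small $\eta$, the function $\psi$ is not low on $J_\eta$. Hence $\psi^{(k)}(a)\neq0$ for some rational $a$ in the interior of $J_\eta$.

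By Taylor's theorem, as the rational number $h$ tends to 0,

$$h^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\,\psi(a+iht)\ \longrightarrow\ \psi^{(k)}(a)\,t^k$$

uniformly for $t$ in any bounded set $Y\subseteq\mathbb Q$. Fix $h$ small enough that the error is small and all arguments lie in $J_\eta$. Then replace $\psi$ by a sufficiently close member of $U$. The left-hand side becomes a member of $U$ that is as close as desired to $\psi^{(k)}(a)\,t^k$ on $Y$. Multiplying by a rational number close to $1/\psi^{(k)}(a)$ completes the proof. ∎
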